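\documentclass[runningheads,a4paper]{llncs}
\usepackage{times,amsmath,amssymb,enumerate,hyperref}

\newcommand{\network}{\mathcal{N}}
\newcommand{\qcm}{\mathcal{M}}
\newcommand{\uni}{\mathcal{U}}
\newcommand{\sub}{\mathcal{S}}
\newcommand{\id}{\mathbf{1}}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}

\begin{document}
\mainmatter

\title{On Distributive and Pointisable Subalgebras of Qualitative Calculi
of Finite VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Distributive and Pointisable Subalgebras}
\institute{}
\maketitle

\begin{abstract}
Long and Li computed the maximal distributive subalgebras of six qualitative
calculi. For the four calculi of points, intervals and rectangles, all these
subalgebras are pointisable: their constraint networks can be rewritten,
constraint by constraint, as Point Algebra networks. This paper asks whether
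other geometric objects could yield distributive subalgebras of a different
kind. We work under the assumptions of Long and Li, namely that the calculus
is a relation algebra and that its path consistent basic networks are
consistent. We prove that, if the basic relations have finite VC-dimension,
and in particular if they are semialgebraic, then every distributive
subalgebra is pointisable with respect to suitably chosen coordinates. In
such a calculus the distributive subalgebras are exactly the subalgebras that
have a point translation of an explicit syntactic form. We also obtain a
dichotomy for calculi that satisfy the two assumptions and have a
distributive subalgebra. Either all distributive subalgebras are pointisable
and there are $2^{O(n\log n)}$ consistent scenarios on $n$ variables, or none
is pointisable and there are $2^{\Theta(n^2)}$ consistent scenarios. The
composition table determines in polynomial time which case occurs.

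\keywords{Qualitative Calculi; Distributive Subalgebra; Point Algebra;
Pointisable Relation; VC-Dimension}
\end{abstract}

\section{Introduction}

Qualitative spatial and temporal reasoning describes a configuration of
objects by finitely many binary relations, which together form a
\emph{qualitative calculus}. The standard examples are the Point Algebra
(PA), the Interval Algebra (IA), the Cardinal Relation Algebra (CRA), the
Rectangle Algebra (RA), and the region calculi RCC5 and RCC8. Except for PA,
deciding the consistency of a constraint network is NP-hard in all of them.
Much work has therefore gone into finding well-behaved subclasses.

One of the oldest such subclasses consists of the \emph{pointisable} IA
relations \cite{BeekC90,LadkinM94}. These are the relations that can be
written as conjunctions of PA constraints on the endpoints of two intervals.
A network over them is a PA network in disguise, and its consistency is
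decided by computing the strongly connected components of a graph
\cite{Beek92}.

\emph{Distributive subalgebras} were introduced by Li et al.\ \cite{AIJPrime}
and studied in general by Long and Li \cite{LongL15}. Their definition makes
no mention of endpoints. It only requires that weak composition distribute
over nonempty intersections. Long and Li showed that this is equivalent to a
Helly property and that it makes path consistent networks minimal. They also
listed the maximal distributive subalgebras of the six calculi above. Related
conditions have since been studied for finite domains \cite{KongLS} and for
combinations of calculi \cite{CohenSolal}.

The lists for PA, IA, CRA and RA have a common feature. For PA there are two
maximal distributive subalgebras, with nonempty members
\[
\mathcal{C}_{\mathrm{PA}}=\{<,\le,=,\ge,>,\star\}\quad\mbox{and}\quad
\mathcal{S}_{\mathrm{PA}}=\{<,=,>,\ne,\star\},
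\]
where $\star$ is the universal relation. Those of IA arise by imposing one of
these two classes on endpoints \cite{AmaneddineC12}, and those of CRA and RA
are products. So all of them are pointisable. One might attribute this to the
choice of examples, and expect new kinds of distributive subalgebras from
calculi of directions, discs, segments or triangles. This leads to the
question of this paper.
\begin{quote}
\emph{If the objects of a calculus are described by finitely many real
parameters, must every distributive subalgebra be pointisable?}
\end{quote}
General objects have no endpoints, so we allow any finite set of coordinates,
provided that a network is consistent exactly when its translation into PA is.

We show that the answer is yes for all semialgebraic calculi that satisfy the
two assumptions of \cite{LongL15}, recalled below as \eqref{eq:ra} and
\eqref{eq:pc}. The only geometric fact needed is that the basic relations
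have finite VC-dimension. The translation we construct has a special form,
which we call \emph{split}. One group of coordinates carries order
constraints, a second group carries equalities and disequalities, and the
only other constraints are disequalities between order coordinates of one
object that are related by a symmetry. Our main result
(Theorem~\ref{thm:main}) says that, under \eqref{eq:ra} and \eqref{eq:pc}, a
subalgebra has a split translation if and only if it is distributive and the
calculus has finite VC-dimension.

The closest general results come from model theory. Simon \cite{Simon} and
Onshuus and Simon \cite{OnshuusS} analyse classes of homogeneous structures
of finite VC-dimension in terms of linear and circular orders. Walsberg
\cite[Conjecture~2.11]{Walsberg} and Bodirsky, Bodor and Marimon
\cite{BodirskyBM} ask whether the binary ones can always be described by
tuples from a linear order. Pointisability demands more than such a
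description, since the description must be conjunctive and must capture the
consistency of incomplete networks. In Section~\ref{sec:circle} we give a
calculus of directions that satisfies \eqref{eq:ra} and \eqref{eq:pc} and is
defined by comparing coordinates, but whose basic relations are not
pointisable.

Section~\ref{sec:prelim} fixes notation and collects the facts we need.
Section~\ref{sec:trans} defines point translations, states the main theorem
and proves its easier direction. Section~\ref{sec:cycles} determines the
possible reasons for the inconsistency of a cycle, and
Section~\ref{sec:construct} turns these into a translation.
Section~\ref{sec:cons} derives the dichotomy and the existence of
semialgebraic coordinates. Section~\ref{sec:disc} discusses two limiting
examples, and Section~\ref{sec:concl} concludes.

\section{Qualitative Calculi and Distributive Subalgebras}\label{sec:prelim}

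\subsection{Calculi and Networks}

A \emph{qualitative calculus} $\qcm$ on a universe $\uni$ consists of all
unions of the blocks of a finite partition of $\uni\times\uni$. The blocks
are the \emph{basic} relations. We require that the identity relation $\id$
be basic and that the converse $\alpha^{-1}$ of a basic relation $\alpha$ be
basic. We write $\theta(a,b)$ for the basic relation containing $(a,b)$. The
\emph{weak composition} $R\diamond S$ is the least relation of $\qcm$
containing the composition of $R$ and $S$. We abbreviate it to $RS$. An empty
product is $\id$, and $R^{-t}$ means $(R^{-1})^t$.

A \emph{network} over $\sub\subseteq\qcm$ is a finite set of constraints
$(u\,R\,v)$, where $u,v$ are variables and $R$ belongs to $\sub^+$, the set
of nonempty members of $\sub$. Several constraints on one pair are allowed. A
network is \emph{consistent} if it has a solution in $\uni$. A complete
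network $\{v_iR_{ij}v_j\}$, with $R_{ii}=\id$ and $R_{ji}=R_{ij}^{-1}$, is
\emph{path consistent} if $R_{ij}\subseteq R_{ik}R_{kj}$ for all $i,j,k$. It
is a \emph{basic network}, or \emph{scenario}, if every $R_{ij}$ is basic. We
identify a scenario with its constraints for $i<j$.

Throughout, $\qcm$ satisfies the two assumptions of \cite{LongL15}:
\begin{gather}
\mbox{$\qcm$ is a relation algebra under weak composition;}\label{eq:ra}\\
\mbox{all path consistent basic networks over $\qcm$ are consistent.}
\label{eq:pc}
\end{gather}
By \eqref{eq:ra}, weak composition is associative and monotone,
$(RS)^{-1}=S^{-1}R^{-1}$, and the \emph{cycle law} holds:
\[
RS\cap T\ne\varnothing\iff R^{-1}T\cap S\ne\varnothing\iff
TS^{-1}\cap R\ne\varnothing .
\]
Taking $T=\id$ gives
\begin{equation}\label{eq:rot}
\id\subseteq RS\iff R\cap S^{-1}\ne\varnothing\iff \id\subseteq SR.
\end{equation}
In particular, $\id\subseteq RR^{-1}$ and $\id\subseteq R^{-1}R$ for every
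nonempty $R$. We use these two inclusions without comment. Since
$S\subseteq R^{-1}RS$, a product of nonempty relations is nonempty.

As $\qcm$ is finite, we can fix an integer $\omega\ge1$ such that
$R^\omega R^\omega=R^\omega$ for all $R\in\qcm$. For nonempty $R$ put
\[
E_R=(RR^{-1})^\omega\qquad\mbox{and}\qquad R^\sharp=E_RR .
\]
The relation $R^\sharp$ is the analogue of Riguet's difunctional closure
\cite{Riguet}. The powers of $RR^{-1}$ increase, so
\begin{equation}\label{eq:E}
\id\subseteq RR^{-1}\subseteq E_R=E_R^{-1}=E_RE_R=E_RRR^{-1}.
\end{equation}
Both $E_R$ and $R^\sharp$ are monotone in $R$. We also have
$R\subseteq R^\sharp$, $\id^\sharp=\id$ and
$(R^\sharp)^{-1}=(R^{-1})^\sharp$.

\subsection{Distributive Subalgebras and Closed Walks}

\begin{definition}[\cite{AIJPrime,LongL15}]
A \emph{subalgebra} of $\qcm$ is a subclass that includes the basic relations
and is closed under intersection, converse and weak composition. It is
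\emph{distributive} if $R(S\cap T)=RS\cap RT$ and $(S\cap T)R=SR\cap TR$
whenever $R,S,T$ are members and $S\cap T\ne\varnothing$.
\end{definition}

\begin{proposition}[{\cite[Section~3]{LongL15}}]\label{prop:LL}
A subalgebra $\sub$ is distributive if and only if any three pairwise
intersecting members of $\sub$ have nonempty intersection. In that case the
same holds for any number of members, and every path consistent network over
$\sub$ is consistent.
\end{proposition}

A constraint $(u\,R\,v)$ provides a \emph{step} from $u$ to $v$ with label
$R$ and a step from $v$ to $u$ with label $R^{-1}$. A \emph{walk} is a
sequence of consecutive steps, possibly empty, and its \emph{value} is the
product of the labels. By \eqref{eq:rot}, whether the value of a closed walk
contains $\id$ does not depend on its starting point.

The next lemma rests on the familiar description of a minimal network by
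intersecting the values of walks. The idea goes back to Montanari
\cite{Montanari}, and it appears for RCC5 and RCC8 in
\cite[Section~4.2]{AIJPrime}.

\begin{lemma}\label{lem:walk}
A network over a distributive subalgebra is consistent if and only if the
value of each closed walk contains $\id$.
\end{lemma}
\begin{proof}
In a solution, the two ends of a walk are related by its value. This gives
necessity. For sufficiency we may assume that the network is connected. Let
$Q_{uv}$ be the intersection of the values of all walks from $u$ to $v$. One
such walk followed by the reverse of another is closed, so these values
intersect pairwise by \eqref{eq:rot}. Hence $Q_{uv}\ne\varnothing$ by
Proposition~\ref{prop:LL}. Clearly $Q_{uu}=\id$ and $Q_{vu}=Q_{uv}^{-1}$. By
distributivity, $Q_{uw}Q_{wv}$ is the intersection of the values of the walks
from $u$ to $v$ through $w$, so it contains $Q_{uv}$. Thus
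$\{u\,Q_{uv}\,v\}$ is path consistent. It has a solution by
Proposition~\ref{prop:LL}, and this solves the given network. \qed
\end{proof}

\subsection{VC-Dimension and the Number of Scenarios}

For a relation $\alpha$ and a finite set $F\subseteq\uni$, a \emph{trace} of
$\alpha$ on $F$ is a set $\{a\in F:(a,b)\in\alpha\}$ with $b\in\uni$. The
\emph{VC-dimension} of $\alpha$ is the supremum of the sizes of the sets $F$
all of whose subsets are traces. If it is at most $t$, then $\alpha$ has at
most $(n+1)^t$ traces on any set of size $n$, by the Sauer--Shelah lemma
\cite{Sauer}. We say that $\qcm$ has \emph{finite VC-dimension} if all its
basic relations do.

A calculus is \emph{semialgebraic} if $\uni\subseteq\mathbb{R}^d$ and both
$\uni$ and the basic relations are defined by Boolean combinations of
polynomial inequalities. Such a calculus has finite VC-dimension
\cite[Chapter~5]{Dries}. Examples are PA, IA, CRA, and RA on rectangles.

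Write $s(n)$ for the number of consistent scenarios on $v_1,\dots,v_n$. The
following gap is of a kind known for homogeneous structures
(cf.\ \cite{Macpherson}).

\begin{lemma}\label{lem:growth}
If $\qcm$ has infinite VC-dimension, then $s(n)\ge2^{\lfloor n^2/4\rfloor}$.
If $\qcm$ has finite VC-dimension and has a distributive subalgebra, then
$s(n)=2^{O(n\log n)}$.
\end{lemma}
\begin{proof}
In the first case, take a set of $\lfloor n/2\rfloor$ objects on which some
basic relation has all traces. Then add $\lceil n/2\rceil$ objects with
arbitrarily chosen traces.

In the second case, suppose there are $k$ basic relations, each of
VC-dimension at most $t$. Let $\Theta$ be a consistent scenario on
$v_1,\dots,v_n$, and let $\Theta_1,\dots,\Theta_r$ be its consistent
extensions to one more variable. Call the new variable of $\Theta_j$ $y_j$,
and form the union of these scenarios. A nonempty closed walk in the union
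can be started at some $v_i$. Replace each passage $v_i,y_j,v_l$ by the
direct step from $v_i$ to $v_l$, or delete it if $i=l$. This can only shrink
the value, and it leaves a closed walk of $\Theta$. So the union has a
solution by Lemma~\ref{lem:walk}. In this solution $y_1,\dots,y_r$ give $r$
different $k$-tuples of traces on the values of $v_1,\dots,v_n$. Hence
$r\le(n+1)^{tk}$, and $s(n)\le(n!)^{tk}$ by induction. \qed
\end{proof}

\section{Point Translations}\label{sec:trans}

A \emph{PA constraint} relates two real variables by one of
$<,\le,=,\ge,>,\ne$.

\begin{definition}
A \emph{point scheme} $\tau$ for $\sub\subseteq\qcm$ consists of
\begin{itemize}
\item a finite set $I$ of \emph{coordinates};
\item a set $\delta(x)$ of PA constraints among the variables $x_i$
($i\in I$);
\item for each $R\in\sub^+$, a set $\tau_R(x,y)$ of PA constraints, each
between some $x_i$ and some $y_j$.
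\end{itemize}
For a network $\network$ over $\sub$, let $\tau(\network)$ be the union of
$\delta(v)$ over all variables $v$ and of $\tau_R(u,v)$ over all constraints
$(u\,R\,v)$. The scheme is a \emph{point translation} if, for every such
$\network$, the network $\network$ is consistent exactly when
$\tau(\network)$ is. We call $\sub$ \emph{pointisable} if it has a point
translation.
\end{definition}

The classical case is $I=\{-,+\}$ with $\delta(x)=\{x_-<x_+\}$. In the
terminology of \cite{BartoOP}, a point translation is the reduction given by
a quantifier-free primitive positive power of PA.

\begin{definition}
A point scheme is \emph{split} if there are a partition $I=I_1\cup I_2$ and a
permutation $\pi$ of $I_1$ with the following properties. Every constraint in
$\delta$ or in some $\tau_R$ is
\begin{itemize}
\item an \emph{order constraint} ($<,\le,\ge,>$) between coordinates in $I_1$, or
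\item an \emph{equality constraint} ($=,\ne$) between coordinates in $I_2$, or
\item a \emph{twist constraint} $x_i\ne x_{\pi(i)}$ in $\delta$, with $i\in I_1$.
\end{itemize}
Moreover, the order constraints of $\delta$, and those of each $\tau_R$, are
closed under applying $\pi$ to both indices.
\end{definition}

Without twist constraints, $\tau(\network)$ is the disjoint union of a
network over $\mathcal{C}_{\mathrm{PA}}$ and a network over
$\mathcal{S}_{\mathrm{PA}}$. Twist constraints play the role that
complementary literals play in the implication graph of a 2-SAT formula
\cite{AspvallPT}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\qcm$ satisfy \eqref{eq:ra} and \eqref{eq:pc}, and let $\sub$ be a
subalgebra of $\qcm$. Then $\sub$ has a split point translation if and only
if $\sub$ is distributive and $\qcm$ has finite VC-dimension. In that case
$|\sub|^2+|\sub|$ coordinates suffice.
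\end{theorem}

The rest of this section proves the ``only if'' part.

\subsection{Pointisability Implies Finite VC-Dimension}

\begin{lemma}\label{lem:count}
Let $\tau$ be a point scheme for the basic relations. Suppose that
$\tau(\Theta)$ is consistent for each consistent scenario $\Theta$, and that
$\tau(\{x\,\alpha\,y,\ x\,\beta\,y\})$ is inconsistent for all distinct basic
$\alpha,\beta$. Then $s(n)=2^{O(n\log n)}$, and $\qcm$ has finite
VC-dimension. This applies in particular if $\tau$ is a point translation.
\end{lemma}
\begin{proof}
Let $d=|I|$. For each consistent scenario $\Theta$ on $n$ variables choose a
solution of $\tau(\Theta)$, and record how its $dn$ values are ordered, ties
included. If $\Theta$ and $\Theta'$ have the same record, then
$\tau(\Theta\cup\Theta')$ is consistent, and so $\Theta=\Theta'$. Thus
$s(n)\le(dn)^{dn}$. Now apply the first part of Lemma~\ref{lem:growth}. \qed
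\end{proof}

\subsection{A Split Translation Implies Distributivity}

In a PA network, read $p<q$ as $p\le q$ together with $p\ne q$, and read
$p=q$ as $p\le q$ together with $q\le p$.

\begin{proposition}[\cite{Beek92}]\label{prop:PA}
A PA network is inconsistent if and only if it contains a constraint $p\ne q$
together with $\le$-chains, possibly empty, from $p$ to $q$ and from $q$ to $p$.
\end{proposition}

\begin{lemma}\label{lem:chains}
Let $\tau$ be split. Then $\tau(\network)$ is inconsistent if and only if it
contains a closed chain of constraints of one of the following types:
\begin{enumerate}[(a)]
\item an ascending chain of order constraints, at least one of them strict,
that returns to its starting point;
\item a chain of equalities, possibly empty, closed by a constraint $\ne$ on $I_2$;
\item an ascending chain of order constraints from $v_i$ to $v_{\pi(i)}$,
closed by a twist constraint $v_i\ne v_{\pi(i)}$.
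\end{enumerate}
\end{lemma}
\begin{proof}
No constraint joins $I_1$ to $I_2$. Necessity therefore follows from
Proposition~\ref{prop:PA}, according to the origin of the constraint
$p\ne q$. Types (a) and (b) are plainly inconsistent. For type (c), applying
the powers of $\pi$ to the ascending chain gives
$v_i\le v_{\pi(i)}\le v_{\pi^2(i)}\le\dots\le v_i$, which contradicts the
twist constraint. \qed
\end{proof}

\begin{lemma}\label{lem:splitdist}
A subalgebra with a split point translation is distributive.
\end{lemma}
\begin{proof}
Let $R_1,R_2,R_3$ be pairwise intersecting members. By
Proposition~\ref{prop:LL} it suffices to show that
$\network=\{x\,R_i\,y:1\le i\le3\}$ is consistent. Consider
\[
\network'=\{x\,R_i\,y^k: 1\le i,k\le3,\ i\ne k\},
\]
where $y^1,y^2,y^3$ are new variables.

We first check that $\network'$ is consistent. Choose basic relations
$\theta_k\subseteq\bigcap_{i\ne k}R_i$,
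$\gamma_{12}\subseteq\theta_1^{-1}\theta_2$ and
$\gamma_{23}\subseteq\theta_2^{-1}\theta_3$. By the cycle law,
$\theta_3\subseteq\theta_2\gamma_{23}\subseteq\theta_1\gamma_{12}\gamma_{23}$.
So there is a basic $\gamma_{13}\subseteq\gamma_{12}\gamma_{23}$ with
$\theta_3\subseteq\theta_1\gamma_{13}$. The constraints $(x\,\theta_k\,y^k)$
and $(y^k\,\gamma_{kl}\,y^l)$ form a path consistent scenario. By
\eqref{eq:pc} it has a solution, which solves $\network'$.

Suppose that $\network$ is inconsistent, and take a closed chain in
$\tau(\network)$ as in Lemma~\ref{lem:chains}. Read cyclically, each maximal
stretch of the chain among the coordinates of $y$ is entered by a constraint
of some $\tau_{R_i}$ and left by a constraint of some $\tau_{R_j}$. Inside
the stretch only $\delta(y)$ is used. Move the stretch to a variable $y^k$
with $k\notin\{i,j\}$. If the chain never leaves $y$, move all of it to
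$y^1$. The result is a closed chain of the same type in $\tau(\network')$,
which is impossible because $\network'$ is consistent. \qed
\end{proof}

\section{Cycles in Calculi of Finite VC-Dimension}\label{sec:cycles}

By Lemma~\ref{lem:walk}, a translation for a distributive subalgebra only has
to detect inconsistent cycles. In this section we show that, when the
VC-dimension is finite, a cycle can be inconsistent for just two reasons.
Their prototypes are $x<y<z<x$ and $x=y=z\ne x$. We begin with cycles of
length two.

\subsection{Entangled Relations}

\begin{definition}
Two nonempty relations $A,B$ are \emph{entangled} if
$A^\sharp\cap B\ne\varnothing$, $A\cap B^\sharp\ne\varnothing$, and
$\id\subseteq(AB^{-1})^n$ for all sufficiently large $n$.
\end{definition}

The definition concerns three special kinds of long alternating products of
$A$ and $B$. These turn out to control all the others.

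\begin{lemma}\label{lem:long}
Let $A,B$ be entangled. There is $L_0$ such that
\[
\id\subseteq X_1Y_1^{-1}X_2Y_2^{-1}\cdots X_LY_L^{-1}
\]
for all $L\ge L_0$ and all choices of $X_i,Y_i\in\{A,B\}$.
\end{lemma}
\begin{proof}
We may assume $A\ne B$. Put $D=AB^{-1}$. Then $D^sD^t\supseteq D^{s+t}$ for
all integers $s,t$. Choose $n_0\ge1$ such that $\id\subseteq D^t$ whenever
$|t|\ge n_0$, and set $L_0=8n_0\omega$.

Give the factor $F_i=X_iY_i^{-1}$ the weight $w_i=1$ if $(X_i,Y_i)=(A,B)$,
the weight $w_i=-1$ if $(X_i,Y_i)=(B,A)$, and the weight $w_i=0$ otherwise.
Let $h_j=w_1+\dots+w_j$ and $F=F_1\cdots F_L$. As $F_i\supseteq D^{w_i}$, we have
\begin{equation}\label{eq:height}
F_{i+1}\cdots F_j\supseteq D^{h_j-h_i}\qquad(0\le i\le j\le L).
\end{equation}

Case 1. $|h_L|\ge n_0$. Then $F\supseteq D^{h_L}\supseteq\id$.

Case 2. $|h_L|<n_0$, and $|h_j|\ge2n_0$ for some $j$. Then
$F\supseteq D^{h_j}D^{h_L-h_j}$, and both factors contain $\id$.

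Case 3. $|h_j|<2n_0$ for all $j$. Then some value occurs at least $2\omega+1$
times among $h_0,\dots,h_L$. So $F$ has $2\omega$ consecutive nonempty
blocks, each of total weight $0$. By \eqref{eq:height}, a block with first
factor $F_i$ contains $F_iD^{-w_i}$, which is one of
\[
AA^{-1},\qquad BB^{-1},\qquad AB^{-1}BA^{-1},\qquad BA^{-1}AB^{-1}.
\]
Hence each block contains $AA^{-1}$ or $BB^{-1}$, and in particular $\id$.
For some $Z\in\{A,B\}$, at least $\omega$ of the blocks contain $ZZ^{-1}$.
Therefore $F\supseteq D^sE_ZD^t$ for some integers $s,t$.

The relation $G=D\cap E_Z$ is nonempty. Indeed, if $Z=B$, then
$E_BB\cap A\ne\varnothing$, and the cycle law gives
$AB^{-1}\cap E_B\ne\varnothing$. If $Z=A$, we get
$BA^{-1}\cap E_A\ne\varnothing$ in the same way and take converses. By
\eqref{eq:E} we have $G^{-s}G^{-t}\subseteq E_Z$. It follows that
$F\supseteq G^sG^{-s}G^{-t}G^t\supseteq\id$. \qed
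\end{proof}

We combine this with a standard consequence of the probabilistic construction
of Erd\H{o}s \cite{Erdos}. For every $g$ there is $\varepsilon>0$ such that,
for all large $n$, some bipartite graph on $n$ vertices has at least
$n^{1+\varepsilon}$ edges and no cycle of length less than $g$.

\begin{lemma}\label{lem:entangled}
Suppose that $\qcm$ has finite VC-dimension and that $\sub$ is a distributive
subalgebra. If $A,B\in\sub^+$ are entangled, then $A\cap B\ne\varnothing$.
\end{lemma}
\begin{proof}
Take $L_0$ from Lemma~\ref{lem:long} and a bipartite graph as above with
$g=2L_0$. For each edge $uv$, with $u$ on the left side, choose arbitrarily
one of the constraints $(u\,A\,v)$ and $(u\,B\,v)$.

Each of the resulting networks is consistent. To see this, take a closed walk
and repeatedly delete two consecutive steps that traverse one edge in
opposite directions. This can only shrink the value. What remains is either
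empty or contains a cycle of the graph. In the latter case it has length at
least $2L_0$, and Lemma~\ref{lem:long} applies once we start it on the left
side. So the value contains $\id$, and Lemma~\ref{lem:walk} gives a solution.

If $A\cap B=\varnothing$, then solutions of different networks induce
different scenarios. Hence $s(n)\ge2^{n^{1+\varepsilon}}$ for large $n$,
contrary to Lemma~\ref{lem:growth}. \qed
\end{proof}

\subsection{Cycles of Arbitrary Length}

For nonempty relations $R_1,\dots,R_m$ ($m\ge1$) with product
$W=R_1\cdots R_m$, consider the conditions
\begin{align}
&\id\subseteq W^n &&\mbox{for all sufficiently large $n$,}\tag{C1}\label{C1}\\
&\id\subseteq(R_{i+1}\cdots R_mR_1\cdots R_{i-1})^\sharp R_i
&&\mbox{for $1\le i\le m$.}\tag{C2}\label{C2}
\end{align}
The cycle $x<y<z<x$ violates \eqref{C1}, and $x=y=z\ne x$ violates \eqref{C2}.

\begin{theorem}\label{thm:cycle}
Let $\qcm$ satisfy \eqref{eq:ra} and \eqref{eq:pc} and have finite
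VC-dimension. Let $\sub$ be a distributive subalgebra and
$R_1,\dots,R_m\in\sub^+$. Then $\id\subseteq R_1\cdots R_m$ if and only if
\eqref{C1} and \eqref{C2} hold.
\end{theorem}
\begin{proof}
Necessity is clear from \eqref{eq:rot}. For sufficiency we prove
\begin{equation}\label{eq:ind}
\id\subseteq(R_1\cdots R_j)^\sharp R_{j+1}\cdots R_m
\end{equation}
for $j=m-1,m-2,\dots,0$ in turn. The case $j=m-1$ is \eqref{C2} with $i=m$,
and the case $j=0$ is the assertion.

Let $0\le j\le m-2$ and assume \eqref{eq:ind} for $j+1$. Write
\[
P=R_1\cdots R_j,\qquad R=R_{j+1},\qquad T=R_{j+2}\cdots R_m,
\]
and put $A=E_PPR$ and $C=TE_P$. Both belong to $\sub^+$. We check that $A$
and $C^{-1}$ are entangled.

First, $A\supseteq PR$ and $C\supseteq T$. So
$A^\sharp C\supseteq(PR)^\sharp T\supseteq\id$ by the induction hypothesis.
By \eqref{eq:rot}, $A^\sharp$ meets $C^{-1}$.

Second, $CC^{-1}=TE_PT^{-1}\supseteq TP(TP)^{-1}$, and hence
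$E_C\supseteq E_{TP}$. Using \eqref{C2} with $i=j+1$, we get
\[
C^\sharp A=E_C\,C\,A\supseteq E_{TP}\,TPR=(TP)^\sharp R\supseteq\id .
\]
So $A$ meets $(C^\sharp)^{-1}=(C^{-1})^\sharp$.

Third, $AC\supseteq W$, so $\id\subseteq(AC)^n$ for all large $n$ by \eqref{C1}.

Lemma~\ref{lem:entangled} now gives $A\cap C^{-1}\ne\varnothing$, that is,
$\id\subseteq E_PPRTE_P$. Moving the last factor to the front by
\eqref{eq:rot}, we obtain $\id\subseteq E_PE_PPRT=P^\sharp RT$. This is
\eqref{eq:ind} for $j$. \qed
\end{proof}

\section{Construction of the Translation}\label{sec:construct}

We now build, for an arbitrary subalgebra $\sub$, a split scheme that
enforces \eqref{C1} and \eqref{C2} on all closed walks. The coordinates are
indexed by the relations of $\sub$ themselves.

\subsection{The Canonical Scheme}

For $X,Y,R\in\sub^+$, say that $R$ \emph{links} $X$ to $Y$ if there is a
basic relation $\theta\subseteq R$ with $X\theta=Y$ and $Y\theta^{-1}=X$. Put
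\[
I_1=\{(C,X)\in\sub^+\times\sub^+: C^\omega X=X\},\qquad I_2=\sub^+,\qquad
\pi(C,X)=(C,CX).
\]
Then $\pi$ maps $I_1$ into itself and $\pi^\omega$ is the identity, so $\pi$
is a permutation. If $(C,X)\in I_1$ and $R\in\sub^+$, then $(C,XR)\in I_1$.

Let $\sigma_R(x,y)$ consist of the following constraints, for all indices in
$I_1$ and $I_2$:
\begin{align}
&x_{C,X}\le y_{C,XR} &&\mbox{if $R$ links $X$ to $XR$,}\tag{T1}\label{T1}\\
&x_{C,X}< y_{C,XR} &&\mbox{if $R$ does not link $X$ to $XR$,}\tag{T2}\label{T2}\\
&x_X=y_{XR} &&\mbox{if $XRR^{-1}=X$,}\tag{T3}\label{T3}\\
&x_X\ne y_Y &&\mbox{if $R$ does not link $X$ to $Y$.}\tag{T4}\label{T4}
\end{align}
The \emph{canonical scheme} $\tau$ of $\sub$ is given by
\begin{align*}
\tau_R(x,y)&=\sigma_R(x,y)\cup\sigma_{R^{-1}}(y,x),\\
\delta(x)&=\{x_{C,X}\ne x_{C,CX}:(C,X)\in I_1,\ CX\ne X\}.
\end{align*}
Thus every step from $u$ to $v$ with label $R$ contributes $\sigma_R(u,v)$ to
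$\tau(\network)$.

For $(C,X)\in I_1$, the relation $R$ links $X$ to $XR$ if and only if it
links $CX$ to $CXR$. This follows by multiplying the two defining equations
on the left by $C$ or by $C^{\omega-1}$. So the order constraints are closed
under $\pi$, and the scheme is split.

\subsection{From Objects to Points}

Define a relation on $\uni\times\sub^+$ by
\begin{equation}\label{eq:pre}
(a,X)\preceq(b,Y)\iff X\,\theta(a,b)\subseteq Y.
\end{equation}
It is reflexive. It is also transitive, because
$\theta(a,c)\subseteq\theta(a,b)\theta(b,c)$. Identify two elements if each
is below the other, and extend the resulting partial order to a linear order
$\Lambda$ in any way. Let $f_X(a)\in\Lambda$ be the class of $(a,X)$. We give
the object $a$ the tuple $f(a)$ whose coordinates $(C,X)\in I_1$ and
$X\in I_2$ are equal to $f_X(a)$.

\begin{lemma}\label{lem:sound}
Each $f(a)$ satisfies $\delta$ in $\Lambda$. If $(a,b)\in R\in\sub^+$, then
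$(f(a),f(b))$ satisfies $\tau_R$. Consequently, if a network $\network$ over
$\sub$ is consistent, then so is $\tau(\network)$.
\end{lemma}
\begin{proof}
Write $\theta=\theta(a,b)$. If $f_X(a)=f_Y(b)$, then $X\theta\subseteq Y$ and
$Y\theta^{-1}\subseteq X$. Hence
$Y\subseteq Y\theta^{-1}\theta\subseteq X\theta\subseteq Y$, and likewise
with the roles exchanged. So
\begin{equation}\label{eq:tie}
f_X(a)=f_Y(b)\quad\mbox{implies}\quad X\theta=Y\ \mbox{ and }\ Y\theta^{-1}=X.
\end{equation}
With $a=b$ this gives $\delta$.

Now let $\theta\subseteq R$. By \eqref{eq:pre} we have
$f_X(a)\le f_{XR}(b)$, which gives \eqref{T1}. Together with \eqref{eq:tie}
this gives \eqref{T2}, and \eqref{eq:tie} alone gives \eqref{T4}. For
\eqref{T3}, note that $f_X(a)\le f_{XR}(b)\le f_{XRR^{-1}}(a)$. The same
argument applies to $(b,a)\in R^{-1}$. The last assertion holds because every
finite subset of $\Lambda$ embeds in $\mathbb{R}$. \qed
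\end{proof}

\subsection{From Points to Objects}

\begin{lemma}\label{lem:complete}
Let $\network$ be a network over $\sub$ such that $\tau(\network)$ is
consistent. Then the labels $R_1,\dots,R_m$ of every nonempty closed walk of
$\network$ satisfy \eqref{C1} and \eqref{C2}.
\end{lemma}
\begin{proof}
Fix a solution of $\tau(\network)$, and write $p(v;i)$ for the value of
coordinate $i$ of the variable $v$. Let the walk be
$u_0,u_1,\dots,u_m=u_0$, and put $W=R_1\cdots R_m$.

For \eqref{C1}, go round the walk $\omega$ times, extending $u_j$ and $R_j$
periodically. Set $X_0=W^\omega$ and $X_j=X_{j-1}R_j$ for $1\le j\le m\omega$.
Then $(W,X_j)\in I_1$ and $X_{m\omega}=X_0$. By \eqref{T1} and \eqref{T2},
the numbers $p(u_j;(W,X_j))$ form a nondecreasing sequence whose first and
last terms agree. So they are all equal, and none of the constraints used is
of type \eqref{T2}. Hence there are basic $\theta_j\subseteq R_j$ with
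$X_j\theta_j^{-1}=X_{j-1}$. The nonempty relation
$Z=\theta_1\cdots\theta_{m\omega}$ satisfies $Z\subseteq W^\omega$ and
$W^\omega Z^{-1}=W^\omega$. Therefore
\[
\id\subseteq ZZ^{-1}\subseteq W^\omega Z^{-1}=W^\omega .
\]
Moreover, $X_m=WX_0$, and the terms with $j=0$ and $j=m$ show that the
coordinates $(W,X_0)$ and $(W,WX_0)$ of $u_0$ have the same value. In view of
$\delta(u_0)$ this forces $WX_0=X_0$. Thus $W^n=W^\omega\supseteq\id$ for all
$n\ge\omega$.

For \eqref{C2} it suffices to treat $i=m$, since the walk can be started
anywhere. Put $T=R_1\cdots R_{m-1}$. For $1\le j\le m-1$ and
$P=R_1\cdots R_{j-1}$, we have $PR_jR_j^{-1}P^{-1}\subseteq TT^{-1}$. Hence,
by \eqref{eq:E},
\[
E_TP\subseteq E_TPR_jR_j^{-1}\subseteq E_TPR_jR_j^{-1}P^{-1}P
\subseteq E_TTT^{-1}P=E_TP .
\]
So \eqref{T3} applies to the $j$th step with $X=E_TP$, and gives
$p(u_{j-1};E_TP)=p(u_j;E_TPR_j)$. These equalities together yield
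$p(u_0;E_T)=p(u_{m-1};T^\sharp)$. By \eqref{T4} for the last step, $R_m$
links $T^\sharp$ to $E_T$. Thus $\id\subseteq E_T\subseteq T^\sharp R_m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The ``only if'' part follows from Lemmas~\ref{lem:count}
and~\ref{lem:splitdist}. Conversely, let $\sub$ be distributive and let
$\qcm$ have finite VC-dimension. The canonical scheme is split and has at
most $|\sub|^2+|\sub|$ coordinates. If $\network$ is consistent, then so is
$\tau(\network)$, by Lemma~\ref{lem:sound}. If $\tau(\network)$ is
consistent, then the value of every closed walk contains $\id$, by
Lemma~\ref{lem:complete} and Theorem~\ref{thm:cycle}. So $\network$ is
consistent by Lemma~\ref{lem:walk}. \qed
\end{proof}

\begin{corollary}\label{cor:lin}
Let $\qcm$ satisfy \eqref{eq:ra} and \eqref{eq:pc} and have finite
VC-dimension, and fix a distributive subalgebra $\sub$.
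\begin{enumerate}[(i)]
\item The consistency of a network over $\sub$ with $n$ variables and $m$
constraints can be decided in $O(n+m)$ time.
\item If $R^{\omega+1}=R^\omega$ for all $R\in\sub$, then $\sub$ has a split
point translation without twist constraints.
\end{enumerate}
\end{corollary}
\begin{proof}
The network $\tau(\network)$ has size $O(n+m)$, and the condition of
Proposition~\ref{prop:PA} is tested by computing strongly connected
components. In (ii), every $(C,X)\in I_1$ satisfies $CX=C^{\omega+1}X=X$, so
$\delta$ is empty. \qed
\end{proof}

\section{A Dichotomy and Semialgebraic Coordinates}\label{sec:cons}

\subsection{A Dichotomy for Calculi with a Distributive Subalgebra}

Whether a distributive subalgebra is pointisable depends only on the
composition table of the calculus.

\begin{theorem}\label{thm:dich}
Let $\qcm$ satisfy \eqref{eq:ra} and \eqref{eq:pc} and have a distributive
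subalgebra. The following are equivalent.
\begin{enumerate}[(i)]
\item $\qcm$ has finite VC-dimension.
\item $s(n)=2^{O(n\log n)}$.
\item Every distributive subalgebra of $\qcm$ is pointisable.
\item The class of basic relations is pointisable.
\item No two distinct basic relations are entangled.
\end{enumerate}
If they fail, then $s(n)=2^{\Theta(n^2)}$ and no subalgebra is pointisable.
Condition (v) can be tested in time polynomial in the size of the composition
table.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:growth} gives the equivalence of (i) and (ii), and also the
lower bound on $s(n)$ when they fail. The matching upper bound is trivial.
Theorem~\ref{thm:main} shows that (i) implies (iii). A point translation for
any subalgebra restricts to one for the basic relations, so (iii) implies
(iv), and no subalgebra is pointisable if (iv) fails. By
Lemma~\ref{lem:count}, (iv) implies (i).

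By Lemma~\ref{lem:entangled}, (i) implies (v). Assume (v), and let $\tau$ be
the canonical scheme of any subalgebra. Suppose that
$\tau(\{x\,\alpha\,y,\ x\,\beta\,y\})$ is consistent, with $\alpha,\beta$
basic. By Lemma~\ref{lem:complete}, the labels $\alpha,\beta^{-1}$ satisfy
\eqref{C1} and \eqref{C2}. By \eqref{eq:rot} this says that $\alpha$ and
$\beta$ are entangled, so $\alpha=\beta$. Lemmas~\ref{lem:sound}
and~\ref{lem:count} now give (i).

To test (v), let $k$ be the number of basic relations. The increasing powers
of $\alpha\alpha^{-1}$ become stable within $k$ steps, which yields
$\alpha^\sharp$. Next form the digraph on the basic relations with an arc
from $\gamma$ to $\gamma'$ whenever
$\gamma'\subseteq\gamma\alpha\beta^{-1}$. Then
$\id\subseteq(\alpha\beta^{-1})^n$ if and only if there is a closed directed
walk of length $n$ at $\id$. This holds for all large $n$ exactly when the
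strongly connected component of $\id$ contains an arc and has period one,
which can be checked in polynomial time. \qed
\end{proof}

For instance, in RCC5 we have
$\mathbf{DR}\diamond\mathbf{DR}=\mathbf{PO}\diamond\mathbf{PO}=\star$ and
$\mathbf{DR}\subseteq\mathbf{DR}\diamond\mathbf{PO}$. So the symmetric
relations $\mathbf{DR}$ and $\mathbf{PO}$ are entangled, and no choice of
coordinates makes a subalgebra of RCC5 pointisable.

\subsection{Semialgebraic Coordinates}

The linear order $\Lambda$ above was chosen abstractly. In a semialgebraic
calculus the coordinates can be computed from the parameters of an object, as
the endpoints of an interval can. We use three known facts.
\begin{itemize}
\item A semialgebraic equivalence relation has a semialgebraic set of
representatives \cite[Chapter~6]{Dries}.
\item A semialgebraic partial order extends to a semialgebraic linear order
\cite{RamakrishnanS}.
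\item A semialgebraic linear order has a semialgebraic order embedding into
$\mathbb{R}^q$ with the lexicographic order, for some $q$ \cite{Ramakrishnan}.
\end{itemize}

\begin{theorem}\label{thm:semi}
Let $\qcm$ be a semialgebraic calculus that satisfies \eqref{eq:ra} and
\eqref{eq:pc}, and let $\sub$ be a distributive subalgebra. Then $\sub$ has a
split point translation $\tau$, and there are semialgebraic maps
$g_i:\uni\to\mathbb{R}^q$ $(i\in I)$ such that, for all $R\in\sub^+$ and
$a,b\in\uni$,
\[
(a,b)\in R\iff \big((g_i(a))_{i\in I},(g_i(b))_{i\in I}\big)
\mbox{ satisfies $\tau_R$ in the lexicographic order.}
\]
\end{theorem}
\begin{proof}
The VC-dimension is finite, so the canonical scheme $\tau$ is a split point
translation. Regard $\uni\times\sub^+$ as a finite disjoint union of copies
of $\uni$. The preorder \eqref{eq:pre} is then semialgebraic. By the three
facts, $\Lambda$ can be chosen as a lexicographically ordered subset of some
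$\mathbb{R}^q$, with each $f_X$ semialgebraic. Let $g_i(a)$ be the $i$th
coordinate of $f(a)$. Lemma~\ref{lem:sound} gives the implication from left
to right.

Conversely, suppose that $(f(a),f(b))$ satisfies $\tau_R$, and let
$\theta=\theta(a,b)$. By Lemma~\ref{lem:sound} the pair also satisfies
$\tau_\theta$, and both tuples satisfy $\delta$. So
$\tau(\{x\,R\,y,\ x\,\theta\,y\})$ is consistent. Hence $R$ meets $\theta$,
and $(a,b)\in\theta\subseteq R$. \qed
\end{proof}

\section{Further Discussion}\label{sec:disc}

\subsection{Twist Constraints Cannot Always Be Avoided}

Let $\uni=\mathbb{R}\times\{0,1\}$. Take four basic relations: $\id$, the
relation $\mathsf{sw}$ that keeps the real number and changes the bit, and
the relations $<$ and $>$ between the real numbers. This semialgebraic
calculus is closed under composition, so it satisfies \eqref{eq:ra}. In a
path consistent basic network, $\id\cup\mathsf{sw}$ defines an equivalence
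relation on the variables. Its classes are linearly ordered by $<$, and
$\mathsf{sw}$ divides each class into at most two parts. So \eqref{eq:pc}
holds as well.

The basic relations, $\varnothing$, $\star$ and the four unions
\[
\{<,\id\},\qquad\{<,\mathsf{sw}\},\qquad\{>,\id\},\qquad\{>,\mathsf{sw}\}
\]
form a subalgebra. It is distributive by Proposition~\ref{prop:LL}, because
any three of the four unions include two disjoint ones.

Suppose that it had a split point translation $\tau$ without twist
constraints. Let $R=\{<,\mathsf{sw}\}$. The directed triangle labelled by $R$
is inconsistent, so its translation contains a closed chain of type (a) or
(b) in Lemma~\ref{lem:chains}. A chain of type (a), traversed twice, lifts to
a closed chain for the directed hexagon labelled by $R$. This is impossible,
since the hexagon is consistent.

For a chain of type (b), choose a constraint $(u\,R\,v)$ of the triangle that
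does not supply the disequality. Replace it by $(u\,R\,w)$, $(z\,R\,w)$ and
$(z\,R\,v)$, where $w,z$ are new. Any equality $u_i=v_j$ in $\tau_R(u,v)$ is
still implied, through $u_i=w_j=z_i=v_j$. So the translation remains
inconsistent. But the new network has no directed cycle and is therefore
consistent, a contradiction.

\subsection{Relation with Definability from a Linear Order}\label{sec:circle}

Distributivity cannot be replaced by the assumption that the relations are
defined by comparing coordinates. Let $\uni=[0,3)$ with addition modulo $3$,
viewed as the set of directions in the plane. For $k=0,1,2$ take the basic
relations $b-a=k$ and $b-a\in(k,k+1)$. The calculus is semialgebraic and
closed under composition. The relation $\theta(a,b)$ is determined by the
integer parts of $a,b$ and the order of their fractional parts.

It also satisfies \eqref{eq:pc}. Take a path consistent basic network and a
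variable $v_1$. Shifting a variable by an integer preserves consistency and
path consistency, so we may assume that the constraints put $v-v_1$ in
$[0,1)$ for all $v$. Then each constraint puts a difference in $(-1,0)$,
$\{0\}$ or $(0,1)$. Of these three sets, only the last meets $(0,1)+(0,1)$
modulo $3$. The constraints therefore define a linear preorder with $v_1$
least, and this can be realised in $[0,1)$.

\begin{proposition}
The class of basic relations of this calculus is not pointisable.
\end{proposition}
\begin{proof}
Let $\alpha$ be the symmetric relation $b-a\in(1,2)$, which is familiar from
circular colouring (see \cite{BodirskyG}). Take a triangle-free graph that is
not $3$-colourable, such as the Gr\"otzsch graph, and label its edges by
$\alpha$. This network $\network$ is inconsistent, since the integer parts of
a solution would form a $3$-colouring.

Suppose that $\tau$ is a point translation. By Proposition~\ref{prop:PA},
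$\tau(\network)$ contains a disequality and two $\le$-chains between its
ends. The disequality comes from a variable or from an edge of $\network$,
and the chains follow two walks in $\network$. Keep that variable or edge,
and copy the two walks with fresh interior variables. We obtain a network
$\network'$ such that $\tau(\network')$ is inconsistent. It consists of two
cycles, possibly of length $0$ or $2$, that share a vertex or an edge.

These cycles are copies of closed walks in a triangle-free graph, so neither
has length $1$ or $3$. Each therefore maps homomorphically to the $5$-cycle.
By the symmetry of the $5$-cycle, the two maps can be made to agree on the
shared part. The $5$-cycle labelled by $\alpha$ is solved by the multiples of
$6/5$. Hence $\network'$ is consistent, a contradiction. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

For calculi of finite VC-dimension that satisfy \eqref{eq:ra} and
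\eqref{eq:pc}, we have identified the distributive subalgebras as the
subalgebras with a split translation into the Point Algebra. The
pointisability seen in the lists of Long and Li for PA, IA, CRA and RA is
thus shared by every semialgebraic calculus with these two properties. Under
the same two assumptions, a distributive subalgebra fails to be pointisable
only if the calculus has $2^{\Theta(n^2)}$ consistent scenarios, as RCC5
does. The canonical translation is far from economical: for the distributive
subalgebras of IA two coordinates suffice. We leave open how to compute a
translation with the least number of coordinates.

\end{document}
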